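# MINIMAX OPTIMALITY OF MAXIMUM LIKELIHOOD ESTIMATION FOR GAUSSIAN LOCATION MIXTURES ON HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global maximum likelihood estimator (MLE) of a $K$-component Gaussian mixture in $p$ dimensions, with no condition on the separation or the weights of the components. First, for identity covariance and means of norm at most $R\in[1,\infty]$, we prove that the minimax squared Hellinger risk has order
$$\frac{Kp}{n}\log\big[e+\min\{R^2,\log(e+n/p)\}\big],$$
and that the MLE attains it. This holds with universal constants when $n$ is large, $K\ge2$ and $K\log n\le p\le n/K^2$. For fixed $K$ and $R<\infty$, the risk of the MLE is $O(p/n)$ in every dimension, which answers a question of Doss, Wu, Yang, and Zhou. Second, for fixed $K$ and $p\ge\log n$, the upper bound for unrestricted means remains valid with unknown common diagonal variances in a compact interval. This yields a criterion for the number of clusters in which an iterated logarithm replaces the logarithm of the BIC. Third, for fixed $K$ and identity covariance, we bound the loss of the global SCAD-penalized MLE for sparse means and arbitrary $p$.

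*Key words and phrases:* Gaussian mixture, high dimension, likelihood ratio, minimax rate, model-based clustering, SCAD.

## 1. Introduction

Model-based clustering fits a finite mixture by maximum likelihood and chooses its size by an information criterion. With many variables, a sparse penalty is often added, such as the LASSO (Pan and Shen (2007)) or the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001).

Kwon and Kim (2012) proved that the global SCAD-penalized MLE equals the oracle MLE asymptotically when the log-likelihood is strictly concave. They also clustered gene expression data with a Gaussian mixture, and suggested that this model may need a criterion other than the Bayesian information criterion (BIC). Their theory does not cover that example. The mixture log-likelihood is not concave, and its Fisher information degenerates when components merge or weights vanish. Both the accuracy of the global maximizer and the choice of a criterion depend on how much likelihood a high-dimensional mixture can gain by fitting noise.

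This question has a long history in fixed dimension. Hartigan (1985) discovered that the likelihood ratio for an extra component diverges when its mean is unrestricted, and Liu and Shao (2004) established the order $\log\log n$. Genovese and Wasserman (2000) and Ghosal and van der Vaart (2001) obtained Hellinger rates from bracketing entropy. Gassiat and van Handel (2013, 2014) bounded the local bracketing entropy, with constants depending on the dimension and the true mixture. The role of separation has recently been studied by Gassiat and Naulet (2026) and Nguyen, Le, Rinaldo, and Ho (2026).

In growing dimension, bracketing gives the number of parameters times a logarithmic factor (Maugis and Michel (2011)). Wu and Zhou (2021) treated the symmetric two-component model. The closest work is that of Doss, Wu, Yang, and Zhou (2023). For fixed $K$, bounded means and identity covariance, they proved that the minimax squared Hellinger risk has order $p/n$, using an estimator built from pairwise tests. They left open whether the MLE attains this rate.

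In this paper, we prove that it does. We also determine the dependence of the minimax risk on the number of components and on the size of the means when $K\log n\le p\le n/K^2$. The cost of one parameter grows from a constant for bounded means to $\log\log(n/p)$ for unrestricted means, and the MLE is optimal throughout. We then treat unknown diagonal variances and the SCAD penalty.

The proofs do not use brackets. The ratio of two mixtures depends only on a low-dimensional projection of the data, and we chain over the subspace of that projection. The cost of rotating the subspace is measured by a gradient. A dimension-free reverse Poincaré inequality bounds that gradient by the Hellinger distance, however singular the mixture is.

Section 2 reviews the models and estimators. Section 3 gives the results for identity covariance, and Section 4 considers unknown variances and penalization. Section 5 contains concluding remarks. All proofs are in the Appendix.

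## 2. Review of Likelihood Methods for Mixtures

Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$, and let $\phi=\phi_I$. We consider densities on $\mathbb R^p$ of the form
$$f(x)=\sum_{k=1}^K\pi_k\phi_\Sigma(x-\mu_k),\qquad \pi_k\ge0,\quad\sum_k\pi_k=1.\tag{2.1}$$
For $1\le R\le\infty$, let $\mathcal F(K,R)$ be the class with $\Sigma=I$ and Euclidean norms $|\mu_k|\le R$. For $\kappa\ge1$, let $\mathcal G(K,\kappa)$ be the class with unrestricted means and diagonal $\Sigma$ whose diagonal entries lie in $[1/\kappa,\kappa]$. Apart from these variance bounds, $\mathcal G(K,\kappa)$ is the clustering model of Kwon and Kim (2012).

Let $X_1,\dots,X_n$ be independent with density $f^*$, where $n\ge\max(K,2)$. Put
$$L_n(f)=\sum_{i=1}^n\log f(X_i),\qquad \Lambda_n(f)=L_n(f)-L_n(f^*),\qquad H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2.$$
The MLE $\hat f$ is a global maximizer of $L_n$ over the given class. For $\Sigma=I$, the SCAD-penalized MLE is a global maximizer of
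$$Q_n(\pi,\mu)=L_n(f)-n\sum_{k=1}^K\sum_{j=1}^pJ_\lambda(\mu_{kj}).\tag{2.2}$$
Here $J_\lambda$ is the SCAD penalty with shape parameter $a>2$. We use only its bounds
$$\lambda^2\min(1,|u|/\lambda)\le J_\lambda(u)\le\tfrac12(a+1)\lambda^2I(u\ne0).\tag{2.3}$$

The BIC charges $\log n$ for each parameter. The corresponding quantity in our results is
$$\omega(p,R)=\log\{e+\min(R^2,\ell)\},\qquad \ell=\log(e+n/p).$$
The letters $c$ and $C$ denote positive constants that may change between occurrences. They are universal unless a dependence is stated.

## 3. Large Sample Property of the MLE

The only condition on the true density in this section is the following.

Condition **A1.** $f^*\in\mathcal F(K,\infty)$.

**Remark 1.** The true density may change with $n$. Its components may coincide or be arbitrarily far apart, and its weights may be arbitrarily small or zero.

Our main result bounds the likelihood ratio over the whole model.

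**Theorem 1.** *If* **A1** *holds, then for every $p\ge1$, $R\in[1,\infty]$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\Lambda_n(f)\le-\frac n{16}H^2(f,f^*)+C\{Kp\,\omega(p,R)+K^2\log n+t\}\quad\text{for all }f\in\mathcal F(K,R).$$

If $f^*\in\mathcal F(K,R)$, then $\Lambda_n(\hat f)\ge0$. Integrating over $t$ gives
$$EH^2(\hat f,f^*)\le C\{Kp\,\omega(p,R)+K^2\log n\}/n.\tag{3.1}$$
The next theorem shows that no estimator does better in high dimensions.

**Theorem 2.** *There is a universal $n_0$ such that, if $n\ge n_0$, $K\ge2$, $K\log n\le p\le n/K^2$ and $R\in[1,\infty]$, then*
$$c\,\frac{Kp\,\omega(p,R)}n\le\inf_{\tilde f}\sup_{f^*\in\mathcal F(K,R)}EH^2(\tilde f,f^*)\le\sup_{f^*\in\mathcal F(K,R)}EH^2(\hat f,f^*)\le C\,\frac{Kp\,\omega(p,R)}n.$$
*The infimum is over all density estimators, and $\hat f$ is the MLE over $\mathcal F(K,R)$.*

**Remark 2.** For $R=\infty$ and $n/p\to\infty$, the rate is $Kp\log\log(n/p)/n$. Thus, in this range, Hartigan's iterated logarithm is paid once for every parameter, and every estimator must pay it.

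For fixed $K$ and bounded means, the term $\log n$ in (3.1) can be removed. This answers the question of Doss, Wu, Yang, and Zhou (2023) for all $n$ and $p$.

**Theorem 3.** *If $R<\infty$, the MLE over $\mathcal F(K,R)$ satisfies*
$$\sup_{f^*\in\mathcal F(K,R)}EH^2(\hat f,f^*)\le Cp/n$$
*for every $p\ge1$, where $C$ depends only on $K$ and $R$.*

## 4. Unknown Variances and Penalized Likelihood

Unknown variances create further singularities, since a smaller variance can be offset by spreading the means. The order of the likelihood ratio bound is nevertheless unchanged.

Condition **A2.** $f^*\in\mathcal G(K,\kappa)$.

**Theorem 4.** *There are constants $c,C$, depending only on $K$ and $\kappa$, with the following property. If* **A2** *holds, $t>0$ and $p+t\le cn$, then with probability at least $1-e^{-t}$,*
$$\Lambda_n(f)\le-cnH^2(f,f^*)+C\{p\,\omega(p,\infty)+\log n+t\}\quad\text{for all }f\in\mathcal G(K,\kappa).$$

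Since $H^2\le2$, it follows that the MLE over $\mathcal G(K,\kappa)$ has risk at most $Cp\,\omega(p,\infty)/n$ for all $p\ge\log n$. For fixed $K$ and $\kappa$, this is minimax in the range of Theorem 2, because $\mathcal F(K,\infty)\subset\mathcal G(K,\kappa)$.

To choose the number of clusters, let $\hat f_k$ be the MLE over $\mathcal G(k,\kappa)$, and let $\hat k$ minimize
$$-2L_n(\hat f_k)+A\,kp\,\omega(p,\infty),\qquad 1\le k\le K.\tag{4.1}$$
Let $k^*$ be the smallest $k$ for which $f^*\in\mathcal G(k,\kappa)$.

**Corollary 1.** *There are constants $c,C,A_0$, depending only on $K$ and $\kappa$, with the following property. If* **A2** *holds, $\log n\le p\le cn$ and $A\ge A_0$, then with probability at least $1-e^{-p}$,*
$$\hat k\le k^*\quad\text{and}\quad H^2(\hat f_{\hat k},f^*)\le CAp\,\omega(p,\infty)/n.$$
*On this event, $\hat k=k^*$ if the squared Hellinger distance from $f^*$ to each $\mathcal G(k,\kappa)$, $k<k^*$, exceeds the last bound.*

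Our final result concerns the global maximizer of (2.2). It places no upper bound on $p$ and no constraint on the means.

**Theorem 5.** *Suppose that* **A1** *holds and that the true means have at most $s$ nonzero entries in total, where $1\le s\le p$. Let $A_s=\log(ep/s)+\omega(s,\infty)$. There are constants $C_0,C$, depending only on $K$, such that if $n\lambda^2\ge C_0A_s$, then with probability at least $1-e^{-t}$ the SCAD-penalized MLE $\hat f_\lambda$ satisfies*
$$H^2(\hat f_\lambda,f^*)\le C\{as\lambda^2+(\log n+t)/n\}.$$

**Remark 3.** Fix $K\ge2$ and $a$. Suppose that $n\ge n_0$, $2\log n\le s\le n/4$ and $sA_s\le n$. Then $\lambda^2=C_0A_s/n$ gives the rate $sA_s/n$, which is minimax. The term $s\log(ep/s)/n$ is the usual Fano bound for one sparse normal mean; see Raskutti, Wainwright, and Yu (2011). The term $s\,\omega(s,\infty)/n$ follows by placing the two-component construction in the proof of Theorem 2 on $s$ fixed coordinates.

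## 5. Concluding Remarks

The likelihood ratio bounds hold simultaneously over the model. The risk bounds therefore apply to any solution of the EM algorithm whose objective value is at least that of the true parameter. We make no claim about the cost of finding such a solution.

Our results concern the fitted density and the number of clusters, and do not assert exact variable selection. The constant in (4.1) has not been calibrated for practical use. The sharp dependence on $K$ and $R$ outside the range of Theorem 2, and on $K$ with unknown variances, remains to be determined.

## Appendix

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{op}$ for the operator norm. We often use $e^{-\ell}\le p/n$.

The following notation is used in the lemmas and in the proofs of Theorems 1 and 4. Suppose that the true covariance is $I$, and write $X_i=\mu^*_{l_i}+\varepsilon_i$, where $l_i$ is the label. Append to each $X_i$ a further $K$ coordinates that are independent $N(0,1)$ under every density in the model. This changes neither $f/f^*$ nor $H$.

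Let $V_0$ be the span of the true means. Let $Y_i$ and $W_i$ be the projections of $X_i$ on $V_0$ and on its orthogonal complement. They are independent, $Y_i$ has a density $f_0$ on $V_0$, and $W_i\sim N(0,I_q)$ with $K\le q\le p+K$. A *frame* is a $q\times K$ matrix $U$ with orthonormal columns. For every frame, $Z=U^TW\sim N(0,I_K)$.

Fix $R\in[1,\infty]$ and a set $\mathcal S$ of symmetric matrices on $V_0\times\mathbb R^K$ with eigenvalues in $[1/\kappa,\kappa]$. Let $\Theta$ consist of all $\theta=((\pi_k,\nu_k)_{k\le K},S)$ such that $\pi_k\ge0$, $\sum_k\pi_k\le1$, $S\in\mathcal S$, and the second block $b_k$ of $\nu_k\in V_0\times\mathbb R^K$ satisfies $|b_k|\le R$. For $\xi=(y,z)$, define
$$\rho_k(\xi)=\frac{\pi_k\phi_S(\xi-\nu_k)}{f_0(y)\phi(z)},\qquad \rho_\theta=\sum_k\rho_k,\qquad g_\theta=\log\frac{1+\rho_\theta}2,\qquad d_\theta=2-2E\sqrt{\rho_\theta}.$$
Expectations of these functions are over $(Y,Z)$, and $\nabla$ acts on $z$. Note that $E\rho_\theta\le1$.

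The first lemma is a reverse Poincaré inequality. Its bound on a third derivative by a second is in the spirit of Bach (2010). Jiang and Zhang (2009) compared gradients with the Hellinger distance for univariate mixtures, with logarithmic factors.

**Lemma A.1.** *Let $F(z)=\{\sum_k\alpha_k\exp(b_k^Tz)\}^{1/2}$, where $\alpha_k\ge0$ and $|b_k|\le r$. Then*
$$E|\nabla F(Z)|^2\le(2+16r^2)\operatorname{Var}F(Z).$$

**Proof of Lemma A.1.** We may assume $F\neq0$. Fix $z$, and draw $b,b'$ independently from $\{b_k\}$ with probabilities proportional to $\alpha_k\exp(b_k^Tz)$. The first three derivatives of $\log F^2$ are the mean $m$, the covariance $B$ and the third central moment tensor $T$ of $b$. Since $|b-m|\le2r$,
$$\|T\|^2=E\langle b-m,b'-m\rangle^3\le4r^2E\langle b-m,b'-m\rangle^2=4r^2\|B\|^2.$$
We have $\nabla^2F=F(B/2+mm^T/4)$, and both summands are positive semidefinite. Hence $F\|B\|\le2\|\nabla^2F\|$ and $F|m|^2\le4\|\nabla^2F\|$. Differentiating again gives
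$$\|\nabla^3F\|\le F\big(\tfrac12\|T\|+\tfrac34\|B\||m|+\tfrac18|m|^3\big)\le4r\|\nabla^2F\|.$$

Let $h_i$ be the squared $L^2$ norm of the Hermite component of $F$ of degree $i$. Then
$$E\|\nabla^jF\|^2=\sum_ii(i-1)\cdots(i-j+1)h_i.\tag{A.1}$$
With $M=2+16r^2$, the preceding inequality gives $\sum_ii(i-1)(i-M)h_i\le0$. For every $i\ge1$, we have $M(M-1)(i-M)\le i(i-1)(i-M)$. Thus $\sum_{i\ge1}(i-M)h_i\le0$, as required. ∎

**Lemma A.2.** *The inequality*
$$E\exp(2\delta^2|\nabla g_\theta|^2)\le1+d_\theta/64+\beta\quad\text{for all }\theta\in\Theta\tag{A.2}$$
*holds in each of the following cases.*

(i) *$\mathcal S=\{I\}$, $\delta=1/\{100\min(R,4\sqrt\ell)\}$ and $\beta=Kp/n$.*

(ii) *$\mathcal S$ is arbitrary, $\delta=c/\ell^2$ and $\beta=Cp/n$, with $c,C$ depending on $K$ and $\kappa$.*

**Proof of Lemma A.2.** For a radius $r$ chosen below, call component $k$ *near* if $|b_k|\le r$, and *far* otherwise. Let $\rho$ be the sum of the near $\rho_k$. Put $F=\sqrt\rho$ and $A=|\nabla\rho|/(1+\rho)$, so that $A\le|\nabla F|$.

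Suppose that $|\nabla\rho_k|\le G_k\rho_k$. Then
$$|\nabla g_\theta|\le A+\sum_{\rm far}w_kG_k,\qquad w_k=\frac{\rho_k}{1+\rho_\theta},$$
where $\sum_kw_k\le1$ and $w_k\le\sqrt{\rho_k}$. Put $\eta=\sum_{\rm far}E\{\sqrt{\rho_k}\exp(8\delta^2G_k^2)\}$. Using the convexity of $u\mapsto\exp(8\delta^2u^2)$ twice, we get
$$E\exp(2\delta^2|\nabla g_\theta|^2)\le1+\tfrac12E(e^{8\delta^2A^2}-1)+\tfrac12\eta.\tag{A.3}$$
Since $\sqrt{\rho_\theta}\le F+\sum_{\rm far}\sqrt{\rho_k}$, we also have
$$E(F-1)^2\le2-2EF\le d_\theta+2\eta.\tag{A.4}$$

*Case* (i). Take $r=\min(R,4\sqrt\ell)\ge1$ and $G_k=|b_k|$. A far component has $|b_k|^2>16\ell$ and $E\sqrt{\rho_k}\le\exp(-|b_k|^2/8)$. As $8\delta^2\le1/16$, this gives $\eta\le Kp/n$.

Next, $A\le r$, so the middle term of (A.3) is at most $8\delta^2E|\nabla F|^2$. Lemma A.1, applied conditionally on $Y$, and (A.4) give $E|\nabla F|^2\le18r^2(d_\theta+2\eta)$. Since $144\delta^2r^2<1/64$, (A.2) follows.

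*Case* (ii). Take $r^2=32\kappa\ell$ and $G_k=C(1+|z|+|\xi-\nu_k|)$. Since $\log\rho_k$ is quadratic in $z$, we can choose $C$ so that
$$|\log\rho_k(y,z+\zeta)-\log\rho_k(y,z)|\le G_k|\zeta|\quad\text{for }\zeta\in\mathbb C^K,\ |\zeta|\le1.\tag{A.5}$$

Put $D_k=|z|^2+|\xi-\nu_k|^2$, so that $D_k\ge|b_k|^2/2$. The Cauchy-Schwarz inequality gives $E\{\sqrt{\rho_k}\exp(D_k/(8\kappa))\}\le C$. For small $c$, we have $8\delta^2G_k^2\le1+D_k/(16\kappa)$. Hence
$$\eta\le C\exp\{-r^2/(32\kappa)\}\le Cp/n.$$

We may now assume $\rho\ne0$. For near components, $G_k\le B\Gamma_k$, where $B=C\sqrt\ell\ge1$ and $\Gamma_k=1+|\xi-\nu_k|/(4\sqrt\kappa)$. Put $\tau_k=\rho_k/\rho$, and define $\Gamma\ge1$ by $e^{\Gamma^2}=\sum_{\rm near}\tau_ke^{\Gamma_k^2}$. Gaussian integration gives $E(\rho e^{\Gamma^2})\le C$. Jensen's inequality gives
$$A\le\min(\rho,1)B\Gamma,\qquad \sum_{\rm near}\tau_ke^{\Gamma_k/\Gamma}\le e\sum_{\rm near}\tau_ke^{\Gamma_k^2/\Gamma^2}\le e^2.$$

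By (A.5) and convexity, for $|\zeta|\le1/(16B\Gamma)$,
$$\Big|\frac{\rho(y,z+\zeta)}{\rho(y,z)}-1\Big|\le\sum_{\rm near}\tau_k\big(e^{\Gamma_k/(16\Gamma)}-1\big)\le\frac{e^2-1}{16}<\frac12.$$
Thus $F$ extends holomorphically to this ball, with modulus at most $2F(y,z)$. Cauchy's estimate gives $\|\nabla^jF\|\le(CjB\Gamma)^jF$. Since $E(\rho\Gamma^{2j})\le Cj!$, we obtain $E\|\nabla^jF\|^2\le(Cj^3\ell)^j$.

Take $j=\lceil\ell\rceil+1$. The last bound is then at most $(C_1\ell^4)^j$ for some $C_1\ge1$. Let $M=2e^2C_1\ell^4\ge2j$, and let $h_i$ be the squared Hermite norms in $z$, averaged over $Y$. By (A.1),
$$\sum_{i>M}ih_i\le\frac{(C_1\ell^4)^j}{(M/2)^{j-1}}\le Ce^{-\ell}.$$
Consequently,
$$E|\nabla F|^2\le ME(F-1)^2+Cp/n.$$

Choose $c$ so that $16\delta^2B^2\ell\le1$ and $8\delta^2M\le1/64$. On $\{\Gamma^2\le2\ell\}$, we have $e^{8\delta^2A^2}-1\le16\delta^2|\nabla F|^2$. On the complement,
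$$e^{8\delta^2A^2}-1\le\rho e^{\Gamma^2/2}\le\rho e^{\Gamma^2-\ell}.$$
Substituting in (A.3) and using (A.4) proves (A.2). ∎

The next lemma uses the Gaussian rotation argument of Maurey and Pisier (Pisier (1986)). Passing from $\log\rho_\theta$ to $g_\theta$ is a standard device; see Birgé and Massart (1993).

**Lemma A.3.** *Suppose that* (A.2) *holds with $\delta\le1/2$, and let $N=n+p+K+t$. With probability at least $1-e^{-t}$, for all $\theta\in\Theta$ and all frames $U$,*
$$\sum_{i=1}^n\log\rho_\theta(Y_i,U^TW_i)\le-\frac{nd_\theta}{16}+4n\beta+C\{Kq\log(1/\delta)+K^2\log(\kappa N)+t\}.$$

**Proof of Lemma A.3.** Since $\log\rho_\theta\le2g_\theta$, it suffices to bound sums of $g_\theta$.

*Step 1: a tree of frames.* Measure the distance between $K$-dimensional subspaces of $\mathbb R^q$ by the operator norm of the difference of their projections. The volume bound for frames in operator norm gives a $\delta2^{-j}$-net $\mathcal N_j$ of these subspaces with $|\mathcal N_j|\le(C2^j/\delta)^{Kq}$. Assign to each element of $\mathcal N_{j+1}$ a parent in $\mathcal N_j$ at distance at most $\delta2^{-j}$.

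Suppose that the range of a frame $U_0$ is at distance at most $\epsilon\le1/2$ from a subspace $V$. The principal angle decomposition provides an orthogonal matrix $O$, angles $\alpha_k\le2\epsilon$, and orthonormal vectors $v_k$ perpendicular to the range of $U_0$, such that the vectors $u_k\cos\alpha_k+v_k\sin\alpha_k$ span $V$. Here $u_k$ are the columns of $U_0O$, and $v_k$ is needed only if $\alpha_k>0$. The frames
$$U_\tau=\big[u_k\cos(\tau\alpha_k)+v_k\sin(\tau\alpha_k)\big]_{k\le K}\,O^T,\qquad0\le\tau\le1,$$
end at a frame of $V$ and satisfy
$$U_\tau^T\dot U_\tau=0,\qquad\|\dot U_\tau\|_{op}\le2\epsilon.\tag{A.6}$$
Choose any frame for each element of $\mathcal N_0$. Recursively, give each child the frame obtained from its parent's frame by this path.

*Step 2: a fixed $\theta$.* For $v\ge0$, put $u=\{(1+v^2)/2\}^{1/2}$. Then $|u-1|\ge|v-1|/4$, and so
$$u=1+\tfrac12(u^2-1)-\tfrac12(u-1)^2\le1+\tfrac14(v^2-1)-\tfrac1{32}(v-1)^2.$$
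Taking $v=\sqrt{\rho_\theta}$ and using $E\rho_\theta\le1$, we obtain
$$Ee^{g_\theta/2}\le1-d_\theta/32.\tag{A.7}$$

For a link from level $j$ to level $j+1$, the increment is
$$g_\theta(Y,U_1^TW)-g_\theta(Y,U_0^TW)=\int_0^1\big\langle\nabla g_\theta(Y,U_\tau^TW),\dot U_\tau^TW\big\rangle\,d\tau.$$
By (A.6), $\dot U_\tau^TW$ is independent of $(Y,U_\tau^TW)$ and has covariance at most $4^{1-j}\delta^2I$. Jensen's inequality and (A.2) therefore give
$$E\exp\big[2^j\{g_\theta(Y,U_1^TW)-g_\theta(Y,U_0^TW)\}\big]\le E\exp(2\delta^2|\nabla g_\theta|^2)\le e^{d_\theta/64+\beta}.$$

By Markov's inequality, the sum of the $n$ increments exceeds $2^{-j}(nd_\theta/64+n\beta+u)$ with probability at most $e^{-u}$. Take $u=t+\log|\mathcal N_{j+1}|+j+2$. Treat the frames at level zero in the same way, using (A.7). Summing over levels shows that, with probability at least $1-e^{-t}$, every frame in the tree satisfies
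$$\sum_ig_\theta(Y_i,U^TW_i)\le-\frac{nd_\theta}{32}+2n\beta+C\{Kq\log(1/\delta)+t\}.\tag{A.8}$$

*Step 3: discretization.* With probability at least $1-2e^{-t}$, all $i$ satisfy
$$|\varepsilon_i|\le3\sqrt N,\qquad \pi^*_{l_i}\ge e^{-t}/(nK)\ge e^{-N}.$$
Work on this event. If $\nu_k$ is farther than $10\kappa N$ from $(\mu^*_{l_i},0)$, then for every frame,
$$\rho_k(Y_i,U^TW_i)\le\pi_k\kappa^K\exp\{N+9N/2-(7\kappa N)^2/(2\kappa)\}\le\pi_k/n.$$
Otherwise, $\log(\rho_k/\pi_k)$ at this observation has derivatives in $(\nu_k,S,U)$ bounded by a fixed power of $\kappa N$.

Let $\epsilon=(\kappa N)^{-C}$ with $C$ large. Given $(\theta,U)$, construct $(\tilde\theta,\tilde U)$ as follows.

1. Set to zero the weight of each component farther than $10\kappa N$ from every $(\mu^*_l,0)$.
2. Choose a tree frame $\tilde U$ whose range is within $\epsilon$ of that of $U$. Rotate the coordinate $z$, together with $\theta$ and $U$, so that $\|U-\tilde U\|_{op}\le2\epsilon$. This is possible by Step 1.
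3. Move the remaining centers and $S$ to fixed $\epsilon$-nets of their ranges.
4. Round the weights up to multiples of $\epsilon$, and divide them by $1+K\epsilon$.

The rotation in the second operation leaves $\rho_\theta(Y_i,U^TW_i)$, $d_\theta$ and (A.2) unchanged. We may therefore assume that $\mathcal S$ is closed under it.

The resulting $\tilde\theta$ lies in a fixed subset of $\Theta$ of size at most $(\kappa N)^{CK^2}$. For every $i$,
$$1+\rho_\theta(Y_i,U^TW_i)\le e^{1/n}\{1+\rho_{\tilde\theta}(Y_i,\tilde U^TW_i)\}.$$
Deleting components can only increase $d_\theta$. The last two operations change the mixture by at most $1/(4n^2)$ in $L^1$, and hence change $E\sqrt{\rho_\theta}$ by at most $1/(2n)$. Thus $d_{\tilde\theta}\ge d_\theta-1/n$.

A union bound in (A.8) over $\tilde\theta$, followed by replacing $t$ with $t+\log3$, proves the lemma. ∎

**Proof of Theorem 1.** Given $f\in\mathcal F(K,R)$, choose a frame $U$ whose range contains the projections of its means on $V_0^\perp$. Then $(f/f^*)(X_i)=\rho_\theta(Y_i,U^TW_i)$ for some $\theta$ with $S=I$, and $d_\theta=H^2(f,f^*)$.

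Apply Lemmas A.2(i) and A.3 with $\kappa=1$. We have $\log(1/\delta)\le C\omega(p,R)\le C\log n$ and $q\le p+K$. Moreover,
$$K^2\log(1+p)\le K^2\log K+Kp,\qquad K^2\log(1+t)\le2K^2\log K+t.$$
Since $K\le n$, these inequalities give $K^2\log N\le C(K^2\log n+Kp+t)$. ∎

**Proof of Theorem 2.** The upper bound follows from (3.1). For the lower bound, take $n_0\ge e^{64}$, so that $p\ge64K$. Put
$$J=K-1,\qquad r^2=\min\{R^2,1+\tfrac18\log(n/p)\},\qquad \omega'=\log(e+r^2).$$
Then $c\,\omega(p,R)\le\omega'\le e^{r^2}-1$. For a small constant $c_0$, define $w>0$ by $w^2(e^{r^2}-1)=c_0p\omega'/n$. Since $w\le(c_0p/n)^{1/2}$, we have $Jw\le1$ and $we^{2r^2}\le1/2$.

For an orthonormal system $u=(u_1,\dots,u_J)$ in $\mathbb R^p$, let
$$f_u=(1-Jw)\phi+w\sum_{k=1}^J\phi(\cdot-ru_k),\qquad S_u=f_u/\phi-1.$$
Under $\phi$, $S_u$ is a sum of independent centered variables. Direct calculation gives
$$v:=E_\phi S_u^2=c_0Jp\omega'/n,\qquad E_\phi S_u^3=vw(e^{2r^2}+e^{r^2}-2)\le v.$$
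Since $S_u\ge-1$, it follows that $E_\phi|S_u|^3\le3v$. For $D=S_u-S_{u'}$, the Cauchy-Schwarz inequality gives
$$H^2(f_u,f_{u'})\ge\frac{(E_\phi D^2)^2}{2E_\phi\{D^2(2+S_u+S_{u'})\}}\ge\frac{(E_\phi D^2)^2}{64v}.\tag{A.9}$$

Let $\chi(x)=e^{r^2x}-1-r^2x$, and let $x_k$ be the length of the projection of $u_k$ on the span of $u'$. Keeping only the Hermite components of $D$ of degree at least two, we get
$$E_\phi D^2\ge2w^2\Big\{J\chi(1)-\sum_{k,l}\chi(u_k^Tu_l')\Big\}\ge2w^2\sum_k\{\chi(1)-\chi(x_k)\}.$$
The second inequality uses $\sum_l|u_k^Tu_l'|^j\le x_k^j$ for $j\ge2$.

For $0\le x\le1$, we have $\chi(x)/\chi(1)\le\min\{x^2,4e^{-r^2(1-x)}\}$. Put $\eta=\min(1/2,5/r^2)$, and call $k$ *matched* if $1-x_k^2\le\eta$. An unmatched $k$ has $\chi(x_k)\le\chi(1)/2$. Also $\chi(1)\ge(e^{r^2}-1)/3$. Thus, if fewer than $J/2$ indices are matched, then $E_\phi D^2\ge v/6$, and (A.9) gives $H^2(f_u,f_{u'})\ge v/48^2$.

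Fix $u'$ and draw $u$ uniformly. Given $u_1,\dots,u_{k-1}$, the variable $1-x_k^2$ dominates a variable $B\sim{\rm Beta}(\alpha,J/2)$ with $\alpha=(p-k+1-J)/2\ge p/4$. Increasing the second beta parameter to $J$ shows that
$$EB^{-\alpha/2}\le\prod_{i=0}^{J-1}\frac{\alpha+i}{\alpha/2+i}\le2^J.$$
Hence the conditional probability that $k$ is matched is at most $2^J\eta^{p/8}\le\eta^{3p/32}$. The probability of at least $J/2$ matches is at most
$$2^J\eta^{3pJ/64}\le\eta^{pJ/32}\le\exp(-c_1Jp\omega'),$$
where $c_1$ does not depend on $c_0$. By the triangle inequality, this also bounds the prior mass of every Hellinger ball of radius $\sqrt v/100$.

The Kullback-Leibler divergence of $f_u^{\otimes n}$ from $\phi^{\otimes n}$ is at most $nv$. Fano's inequality now gives, for every estimator,
$${\rm pr}\{H(\tilde f,f_u)\le\sqrt v/100\}\le\frac{nv+\log2}{c_1Jp\omega'}\le\frac12,$$
provided $c_0\le c_1/4$ and $n_0$ is large. The minimax risk is therefore at least $cv$. ∎

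**Proof of Theorem 3.** Constants here depend on $K$ and $R$. By (3.1) and $H^2\le2$, we may assume that $p<\log n$ and that $n$ is large.

We use the local entropy bound of Doss, Wu, Yang, and Zhou (2023): a Hellinger ball of radius $h$ in $\mathcal F(K,R)$ can be covered by $(h/\epsilon)^{Cp}$ Hellinger balls of radius $\epsilon$, for every $\epsilon\le h/2$.

Choose $T=C\sqrt{\log n}$ so that ${\rm pr}(|X_1|>T)\le n^{-3}$. By Theorem 1, outside an event of probability $2n^{-2}$, all $|X_i|\le T$ and $H(\hat f,f^*)\le h_*:=C(\log n/n)^{1/2}$. Define
$$g_f(x)=\log\frac{f(x)+f^*(x)}{2f^*(x)}\,I(|x|\le T).$$
The calculation leading to (A.7) gives $Eg_f\le-H^2(f,f^*)/16+n^{-3}$. Also $|g_f-g_{f'}|\le2|\sqrt f-\sqrt{f'}|/\sqrt{f^*}$, so $E(g_f-g_{f'})^2\le4H^2(f,f')$.

We next bound $g_f-g_{f'}$ uniformly. Let $M_j$ be the difference of the $j$th moment tensors of the two mixing distributions. With $Z\sim N(0,I_p)$,
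$$\frac{f-f'}\phi(x)=\sum_j\frac{\langle M_j,E(x+\mathrm iZ)^{\otimes j}\rangle}{j!},\qquad \sum_j\frac{\|M_j\|^2}{j!}=\int\frac{(f-f')^2}\phi\le CH(f,f').$$
The last inequality follows from the Cauchy-Schwarz inequality and $\int(f+f')^3/\phi^2\le C$.

Since also $\|M_j\|\le2R^j$, interpolation gives $\|M_j\|\le CH(f,f')^{1/8}(j!)^{1/8}R^j$. Thus, for $|x|\le T$,
$$\frac{|f-f'|}\phi(x)\le CH(f,f')^{1/8}\sum_j\frac{R^j(T+\sqrt{p+j})^j}{(j!)^{7/8}}\le H(f,f')^{1/8}\exp\{C(\log n)^{4/7}\}.$$
On the same set, $\phi/f^*\le e^{RT+R^2/2}$. Hence $\sup|g_f-g_{f'}|\le n^{o(1)}H(f,f')^{1/8}$.

Fix $h\le2h_*$. Chain from $f^*$ through nets of radii $2^{-j}h$ in the ball $\{H(f,f^*)\le h\}$. At level $j$ there are at most $e^{Cpj}$ links. Each has variance at most $C4^{-j}h^2$ and supremum norm at most $2^{-j/8}$. Bernstein's inequality, summed over $j$, shows that with probability at least $1-e^{-t}$,
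$$\sup_{H(f,f^*)\le h}\sum_i\{g_f(X_i)-Eg_f\}\le Ch\sqrt{n(p+t)}+C(p+t).$$

Apply this with $h^2=4^m(p+t)/n$ and with $t+m$ in place of $t$, for all $m\ge1$ such that $h\le2h_*$. When all $|X_i|\le T$, we have $\sum_ig_{\hat f}(X_i)\ge\Lambda_n(\hat f)/2\ge0$. The bound on $Eg_f$ then rules out $h/2<H(\hat f,f^*)\le h$ whenever $m$ exceeds a constant. Therefore
$${\rm pr}\{H^2(\hat f,f^*)>C(p+t)/n\}\le e^{-t}+2n^{-2}.$$
Integrating, with $H^2\le2$, proves the theorem. ∎

**Proof of Theorem 4.** Constants here depend on $K$ and $\kappa$. Rescale the coordinates so that the true covariance is $I$, and replace $\kappa$ by $\kappa^2$.

Given $f$, choose a frame $U$ such that $V=V_0\oplus{\rm range}(U)$ contains all $\Sigma^{-1}\mu_k$. Let $P$ be the projection on $V$, and put
$$Q=I-P,\quad \Delta=I-\Sigma^{-1},\quad B=Q\Delta P,\quad D=Q\Delta Q,\quad M=\Delta-P\Delta P.$$
Then $\|M\|^2=\|D\|^2+2\|B\|^2$. The restriction $T$ of $I-D$ to $V^\perp$ has eigenvalues in $[1/\kappa,\kappa]$.

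The density $f(x)$ equals $\exp(-x^T\Sigma^{-1}x/2)$ times a function of $Px$. Thus the conditional law of $QX$ given $PX$ is $N(T^{-1}BX,T^{-1})$ under $f$, and is standard normal under $f^*$. Write $\Lambda_n(f)=\Lambda_1+\Lambda_2$ for the marginal and conditional log-likelihood ratios.

Let $H_1^2$ be the squared Hellinger distance between the marginals. Let $H_2^2$ be the mean, under $f^*$, of the squared Hellinger distance between the conditionals. By the triangle inequality,
$$H^2(f,f^*)\le2H_1^2+2H_2^2.\tag{A.10}$$
The marginal of $f$ is a mixture with a common covariance whose eigenvalues lie in $[1/\kappa,\kappa]$. Lemmas A.2(ii) and A.3 give, with probability at least $1-e^{-t}$ and uniformly in $f$,
$$\Lambda_1\le-nH_1^2/16+C\{p\,\omega(p,\infty)+\log n+t\}.\tag{A.11}$$

We turn to $\Lambda_2$. Let $n_l$ be the number of observations with label $l$, and let $\bar\varepsilon_l$ be their average error. Put
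$$G=\sum_i(\varepsilon_i\varepsilon_i^T-I),\qquad \chi=\sum_ln_l|\bar\varepsilon_l|^2,\qquad v=\sum_ln_l|B\mu_l^*|^2.$$
With probability at least $1-Ce^{-t}$,
$$\|G\|_{op}+\|{\rm diag}\,G\|\le C\sqrt{n(p+t)},\qquad \chi\le C(p+t),\qquad n\pi_l^*\le2n_l+C(1+t)\ \text{ for all }l.$$
The first bound follows from Bernstein's inequality on a net of the unit sphere. The others are chi-squared and binomial tail bounds. This event does not depend on $f$.

The Gaussian conditional density gives
$$\Lambda_2=\tfrac12\langle M,G\rangle+\sum_ln_l\bar\varepsilon_l^TB\mu_l^*-\tfrac12\sum_i|T^{-1/2}BX_i|^2+\tfrac n2({\rm tr}\,D+\log\det T).$$
The second term is at most $\sqrt{v\chi}$, and the fourth is at most $-cn\|D\|^2$. For the third, the assumption $p+t\le cn$ implies
$$\sum_i|BX_i|^2\ge v-2\sqrt{v\chi}\,\|B\|+(n-\|G\|_{op})\|B\|^2\ge\tfrac12(v+n\|B\|^2).$$

For the first term, let $\Delta_0$ be the diagonal matrix obtained by setting to zero the $2K$ entries of $\Delta$ that are largest in absolute value. Since $P\Delta P$ has rank at most $2K$, the Eckart-Young theorem gives $\|\Delta_0\|\le\|M\|$. The matrix $M-\Delta_0$ has rank at most $4K$ and norm at most $2\|M\|$. Hence
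$$\langle M,G\rangle\le\|M\|\big(\|{\rm diag}\,G\|+4\sqrt K\|G\|_{op}\big).$$
Together, these bounds give $\Lambda_2\le-c(n\|M\|^2+v)+C(p+t)$.

Finally, the squared Hellinger distance between the conditional Gaussian laws is at most $C\{\|D\|^2+\min(1,|BX|^2)\}$. Therefore
$$nH_2^2\le Cn\Big\{\|M\|^2+\sum_l\pi_l^*\min(1,|B\mu_l^*|^2)\Big\}\le C(n\|M\|^2+v+1+t).$$
Thus $\Lambda_2\le-cnH_2^2+C(p+t)$. Combine this with (A.10) and (A.11), and increase $t$ by a constant. ∎

**Proof of Corollary 1.** Apply Theorem 4 with $t=p$, and write $\omega=\omega(p,\infty)$. Comparing (4.1) at $\hat k$ and $k^*$, and using $\Lambda_n(\hat f_{k^*})\ge0$, gives
$$2cnH^2(\hat f_{\hat k},f^*)+A(\hat k-k^*)p\omega\le Cp\omega.$$
All the assertions follow when $A_0>C$. ∎

**Proof of Theorem 5.** Constants here depend on $K$. Suppose first that the means of $f$ are supported on a given set of $m\ge s$ coordinates. Then $f/f^*$ depends only on the projection on the span of those coordinates and $V_0$. This space has dimension between $m$ and $m+K$.

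Apply Theorem 1 in that space, with $R=\infty$ and with $t+m\log(ep/m)+m$ in place of $t$. Take a union bound over all such sets. With probability at least $1-e^{-t}$, every $f\in\mathcal F(K,\infty)$ satisfies
$$\Lambda_n(f)\le-\frac n{16}H^2(f,f^*)+C\{(\|\mu\|_0+s)A_s+\log n+t\},\tag{A.12}$$
where $\|\mu\|_0$ counts the nonzero entries of the means.

We pass to the SCAD penalty by random rounding, as Barron, Huang, Li, and Luo (2008) did for the $\ell_1$ penalty. Keep each entry with $|\mu_{kj}|\ge\lambda$. Replace every other entry by $\lambda\,{\rm sign}(\mu_{kj})$ with probability $|\mu_{kj}|/\lambda$, and by zero otherwise. Denote the resulting means and density by $\tilde\mu$ and $\tilde f$, and expectation over the rounding by $\tilde E$.

With $u=\sum_{k,j}\min(1,|\mu_{kj}|/\lambda)$, we have
$$\tilde E\tilde\mu=\mu,\qquad\tilde E\|\tilde\mu\|_0=u,\qquad\sum_k\tilde E|\tilde\mu_k-\mu_k|^2\le\lambda^2u.$$
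Put $\tau_k(x)=\pi_k\phi(x-\mu_k)/f(x)$. Jensen's inequality gives
$$\log\frac{\tilde f(x)}{f(x)}\ge\sum_k\tau_k(x)\big\{(\tilde\mu_k-\mu_k)^T(x-\mu_k)-\tfrac12|\tilde\mu_k-\mu_k|^2\big\}.$$
Hence $\Lambda_n(f)\le\tilde E\Lambda_n(\tilde f)+n\lambda^2u/2$. By convexity of $H^2$, we also have $\tilde EH^2(\tilde f,f)\le\lambda^2u/4$, and so
$$\tilde EH^2(\tilde f,f^*)\ge\tfrac12H^2(f,f^*)-\tfrac14\lambda^2u.$$

Apply (A.12) to $\tilde f$ and average. If $C_0$ is large, then
$$\Lambda_n(f)\le-\frac n{32}H^2(f,f^*)+n\lambda^2u+C(sA_s+\log n+t).$$
By (2.3), the penalty of $f$ is at least $n\lambda^2u$, while that of the true parameter is at most $n(a+1)s\lambda^2/2$. The result follows because the maximum of $Q_n$ is at least its value at the true parameter. ∎
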